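# Performance Limits of Cell-Independent Decoding for Resistive Random-Access Memory with Linear and Nonlinear Codes

Claude

*Autonomous unpublished manuscript*

**Abstract**—Codes for resistive random-access memory (ReRAM) are commonly decoded as if sneak paths struck the cells independently, and the capacity of the resulting memoryless channel is used as the limit of this decoder. It is shown that the limit depends on the code. For $N\times N$ arrays with $o(N)$ selector failures, every code has a subcode on which the maximum-likelihood rule of the memoryless channel is asymptotically as reliable as genie-aided decoding of the original code. The rate loss vanishes as $N$ grows, apart from a term that is exponentially small in the signal-to-noise ratio of the high-resistance state. Linear codes cannot do the same. With a fixed number $K$ of randomly placed active failures and a well-separated high-resistance state, they need $(1-(3/4)^K)^{-1/2}$ times the redundancy of nonlinear codes in the low-noise limit. The lower bound holds for every symmetric decoder that uses the same log-likelihood ratios, including belief propagation. Finally, for fixed $K$, a single convex check node is shown to recover the genie-aided bit probabilities approximately.

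## I. Introduction

Resistive random-access memory (ReRAM) keeps an $N\times N$ binary array in a crossbar of memristors. A 0 is written as the high-resistance state (HRS) $R_0$, and a 1 as the low-resistance state (LRS) $R_1$. During a read, current may bypass the target cell through three LRS cells. Such a sneak path (SP) makes a stored 0 appear as a resistance $R_0'$ close to $R_1$. Cell selectors block these paths, but a selector failure (SF) can reopen them on a large, data-dependent part of the array.

Constrained codes against SPs were studied in [2], [3], and detection schemes in [4]–[7]. For coded arrays, a common simplification is to treat the SPs as independent noise [1], [8]. The decoder then works with the memoryless $\lambda$-Gaussian channel, in which each stored 0 is affected with probability $\lambda$.

Song *et al.* [8] used the mutual information $C_\lambda$ of this channel to approximate the limit of such decoding. The channel decomposition approach of [1] added a finite-length analysis and designed codes close to $C_\lambda$. For i.i.d. data, optimal decoding attains a larger rate $C^*$, and the two rates were compared in [9].

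In this work, we ask whether $C_\lambda$ really is the limit of the cell-independent decoder. Throughout, its estimate of $\lambda$ is kept away from 0 and 1. We obtain the following answers.

1. With a fixed number of randomly placed active SFs and a random interleaver, the limit is exactly $C_\lambda$ (Theorem 1).
2. With any $o(N)$ SFs, every code has a subcode on which exhaustive cell-independent decoding matches genie-aided decoding of the original code (Theorem 2). The asymptotic rate loss is $O(e^{-(R_0-R_0')^2/(16\sigma^2)})$, where $\sigma^2$ is the noise variance.
3. With a fixed number of randomly placed active SFs, deleting an exponentially small fraction of a random code raises its threshold from at most $C_\lambda$ to $C^*$, up to the same small term (Theorem 3).
4. In that failure model, if $R_0-R_0'\ge2(R_0'-R_1)$, linear codes with symmetric decoders need a constant factor more redundancy as $\sigma\to0$, however their bits are placed in the array (Theorem 4). For one SF, the factor is 2.

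The question is one of mismatched decoding [10]. A composition constraint is known to compensate for an input-dependent factor in a decoding metric [11], [12], and auxiliary cost constraints serve the same purpose [13], [14]. The opposite compensation, of a codebook by a metric, appears in [15].

We use the idea of [11]–[14]. The new difficulty is that the missing factor differs between two regions of the array, and neither the encoder nor the decoder knows these regions. We therefore fix the composition on all possible regions at once, using the approximation argument of Frieze and Kannan [16].

Sec. II gives the system model. Sec. III treats interleaved codes, Sec. IV general codes, and Sec. V linear codes. Sec. VI presents the check node and numerical values, and Sec. VII concludes.

## II. Coded ReRAM System Model

Let $n=N^2$. Logarithms are natural, and $h$ is the binary entropy function. A code with $M$ words has rate $R=(\ln M)/n$. Its word error rate (WER) is averaged over equiprobable messages.

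An SF at $(i,j)$ is *active* if $x_{i,j}=1$. It then exposes the rectangle
$$\{u:x_{u,j}=1\}\times\{w:x_{i,w}=1\}.$$
The union $s$ of the exposed rectangles is the *mask*, and we write $s_c=1$ if cell $c$ lies in it. The SP cells are the zeros in the mask. Let $\mathcal S$ be the family of all unions of at most $K$ rectangles, so that $|\mathcal S|\le4^{KN}$.

A *failure law* is any conditional distribution of at most $K$ SF positions given the stored array. In the *random failure model*, $K\ge1$ is fixed and the SFs are drawn independently and uniformly from the LRS cells.

Let $f_L,f_S,f_H$ be the Gaussian densities with variance $\sigma^2$ and means $R_1<R_0'<R_0$. Given $x$ and $s$, the readback array has density $W_s(y|x)=\prod_cW_{s_c}(y_c|x_c)$, where
$$W_t(\cdot|1)=f_L,\qquad W_t(\cdot|0)=tf_S+(1-t)f_H .$$
For $t=\lambda\in[0,1]$, this is the $\lambda$-Gaussian channel. Put
$$d=R_0'-R_1,\qquad D=R_0-R_0',\qquad \gamma=\frac d{2\sigma},\qquad \eta=e^{-D^2/(8\sigma^2)} .$$
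We also allow $R_0=\infty$. In that case $f_H$ is a unit mass at a separate output symbol, $\eta=0$, and the capacity approximation of [1] is exact.

Fix $0<q<1$. Let $\overline W_t$ and $C_t$ be the output density and mutual information of $W_t$ under Bernoulli$(q)$ input. Define
$$\lambda=1-(1-q^2)^K,\qquad C^*=(1-\lambda)C_0+\lambda C_1>C_\lambda .$$

The *cell-independent decoder* returns the codeword maximizing $V(y|x)=\prod_cV(y_c|x_c)$, where
$$V(\cdot|1)=f_L,\qquad V(\cdot|0)=A(f_S+\kappa f_H).$$
Ties count as errors. Equivalently, it minimizes $\sum_{c:x_c=1}L_c$ for the log-likelihood ratios (LLRs)
$$L_c=\ln\frac{A\,(f_S(y_c)+\kappa f_H(y_c))}{f_L(y_c)} .\tag{1}$$

The parameters $A$ and $\kappa$ lie in $[\Delta,1/\Delta]$ for a fixed $0<\Delta<1$. They may be chosen from $y$ by any rule that is invariant under permutations of the cells and has at most $(n+1)^2$ values. This includes the rule of [1], namely $A=\hat\lambda(1-q)/q$ and $\kappa=(1-\hat\lambda)/\hat\lambda$, once the estimate $\hat\lambda$ is clipped away from 0 and 1. We write
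$$\zeta=\Delta^{-1/4}\eta^{1/2}.$$
A *genie-aided decoder* is any decoder that is given both $y$ and $s$.

We use two tools repeatedly. The first is a form of the Verdú–Han converse [17]. Suppose a decoder sees $y$ and side information $t$ from a finite set $\mathcal T$. For $\beta>0$ and nonnegative functions $Q_t$ of integral at most one,
$$\Pr\{\text{decoding is correct},\ P(y|x,t)\le\beta MQ_t(y)\}\le\beta|\mathcal T| .\tag{2}$$
To see this, bound $P(t|x)$ by one and integrate over the disjoint decoding regions.

The second is a standard kind of quasirandomness statement, proved in Appendix A. Let $J$ be the all-one array. Let $\|z\|_\square$ be $1/n$ times the largest absolute sum of $z$ over a rectangle.

**Lemma 1.** *In the random failure model, for every $\varepsilon>0$ there is $\delta>0$ with the following property. If $\|x-qJ\|_\square\le\delta$, then with probability at least $1-\varepsilon$ the frequency of each of the four pairs $(x_c,s_c)$ is within $\varepsilon$ of its probability under Bernoulli$(q)\times$Bernoulli$(\lambda)$.*

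By Hoeffding's inequality and a union bound over $4^N$ rectangles, $\|x-qJ\|_\square\to0$ in probability for Bernoulli$(q)$ arrays. The same holds for randomly permuted arrays of weight $(q+o(1))n$.

## III. Channel Decomposition Under Random Interleaving

We first confirm the benchmark $C_\lambda$ for codes whose structure is unrelated to the rows and columns of the array.

**Theorem 1.** *Consider the random failure model and a fixed rate $R$.*

*(a) Suppose the stored word has weight $(q+o(1))n$ with probability tending to one and is written through a uniformly random permutation. Suppose the decoder sees only the de-interleaved readback. If $R>C_\lambda$, the WER tends to one for every such code and decoder.*

*(b) If $R<C_\lambda$, a random code with pairwise independent Bernoulli$(q)$ words has vanishing expected WER under cell-independent decoding with $V=W_\lambda$.*

*Proof.* In both cases, Lemma 1 and the law of large numbers give
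$$\frac1n\sum_c\ln\frac{W_\lambda(y_c|x_c)}{\overline W_\lambda(y_c)}\to C_\lambda\quad\text{in probability}.\tag{3}$$

For (a), let $x$ have $n_0$ zeros, of which $t$ are SP cells. The law of the de-interleaved SP set is invariant under permutations of the zeros. Given $t$, it is therefore uniform over the $t$-subsets of the zeros.

The memoryless channel $W_{t/n_0}$ produces exactly $t$ SP cells with probability at least $1/(n+1)$. Hence
$$P(y|x,t)\le(n+1)\prod_cW_{t/n_0}(y_c|x_c).$$
Since $t/n_0\to\lambda$ in probability, the right side is $e^{o(n)}\prod_cW_\lambda(y_c|x_c)$. Now apply (2) and (3) with $Q_t=\prod_c\overline W_\lambda(y_c)$ and $\beta=e^{-n(R-C_\lambda)/2}$.

For (b), Markov's inequality bounds the probability that an independent word scores at least as well as $x$ by $\prod_c\overline W_\lambda(y_c)/W_\lambda(y_c|x_c)$. A union bound and (3) finish the proof. ∎

## IV. Subcode Selection and the Limit of Cell-Independent Decoding

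In this section, we show that the gap to genie-aided decoding essentially disappears when the code may depend on the array geometry.

**Theorem 2.** *Let $1\le K\le N$ and $\delta=(K/N)^{1/3}$. Fix any failure law and any rule for $(A,\kappa)$ allowed in Sec. II. Suppose a code of rate $R$ has WER $\varepsilon$ under some genie-aided decoder. Then it has a subcode of rate at least*
$$R-\delta\Big(11+2\ln\frac1{\delta\Delta^2}\Big)-3\zeta\tag{4}$$
*whose WER under cell-independent decoding is at most $\varepsilon+6e^{-N}$.*

Thus, for $K=o(N)$ and every $\varepsilon\in[0,1)$, the $\varepsilon$-capacities under cell-independent, optimal and genie-aided decoding differ by at most $3\zeta$. They are equal when $R_0=\infty$. This conclusion does not require a formula for any of them.

The mechanism is easiest to see for $K=1$ and $R_0=\infty$. Suppose all codewords have the same row weights and the same column weights. A word $x'$ with positive metric satisfies $x'\le x$ outside the mask. Every cell outside the mask lies in a row or column that avoids the mask, so the weight constraints force $x'=x$ there. Inside the mask, $V$ is then proportional to the true likelihood. The cell-independent decoder is therefore exactly the genie-aided maximum-likelihood decoder.

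For general $K$, we replace these weight constraints by a stronger condition.

### A. Balanced Sets

Call a set of arrays *$k$-balanced* if, for every $s\in\mathcal S$, the sums of any two of its members differ by at most $k$, both on $s$ and on its complement $s^c$.

**Lemma 2.** *For $\delta>0$, the binary arrays can be partitioned into at most $(5|\mathcal S|)^{1/(4\delta^2)}$ sets, each of which is $2\delta n$-balanced.*

*Proof.* Given $x$, start from $z=J/2$. While some $e\in\{\pm1_s,\pm1_{s^c}:s\in\mathcal S\}$ satisfies $\langle x-z,e\rangle>\delta n$, take the first such $e$ in a fixed order and replace $z$ by $z+\delta e$.

Each step decreases $\sum_c(x_c-z_c)^2$ by more than $\delta^2n$. This sum starts at $n/4$, so there are at most $1/(4\delta^2)$ steps. Group the arrays by their final $z$. The number of groups is as stated, and each array is within $\delta n$ of its $z$ on every $s$ and $s^c$. ∎

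### B. Comparison of the Decoding Metric and the True Likelihood

Call $x'\ne x$ a *rival* of the stored word $x$ if $V(y|x')\ge V(y|x)$. We show that rivals in a balanced set are likely inputs of a channel close to $W_s$.

Fix $\alpha\in(0,1]$ with $\alpha\ge\zeta$. Let $b=\sqrt{f_H/(\Delta f_S)}$, with $b=0$ if $R_0=\infty$. Completing the square gives
$$\int f_Lb=\Delta^{-1/2}e^{-(D^2+4Dd)/(8\sigma^2)}\le\alpha^2 .\tag{5}$$
Since $\Delta\le\kappa\le1/\Delta$, we also have
$$f_S+\kappa f_H\le(1+b^2)f_S\ \text{ for real }y,\qquad \frac{f_Hf_L}{f_S+\kappa f_H}\le bf_L .\tag{6}$$
The second bound is the inequality of arithmetic and geometric means.

For $t\in\{0,1\}$, define a rescaled metric by
$$\widetilde V_t(\cdot|1)=f_L,\qquad \widetilde V_t(\cdot|0)=\alpha^{1-t}(f_S+\kappa f_H).$$
Also define
$$U_1=W_1,\qquad U_0(\cdot|0)=f_H+\alpha f_S,\qquad U_0(\cdot|1)=(1+b/\alpha)f_L .$$
The functions $U_t$ do not depend on $(A,\kappa)$. By (5), each has integral at most $1+\alpha$.

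For bits $x,x'$ with $W_t(y|x)>0$, we claim that
$$W_t(y|x)\frac{\widetilde V_t(y|x')}{\widetilde V_t(y|x)}\le(1+b(y))^{2x}\,U_t(y|x').\tag{7}$$
There are three cases.

- If $x=x'$, the claim follows from $W_t\le U_t$.
- If $(x,x')=(1,0)$, the left side is at most $(1+b^2)\alpha^{1-t}f_S$ by (6).
- If $(x,x')=(0,1)$, the left side is at most $f_L$ for $t=1$, and at most $bf_L/\alpha$ for $t=0$.

Write $\widetilde V_s$ and $U_s$ for the products over all cells. If an array has $z_1$ zeros in $s$ and $z_0$ zeros outside, then $\widetilde V_s=V\cdot A^{-z_1}(\alpha/A)^{z_0}$. For a rival $x'$ in the same $k$-balanced set as $x$, it follows that
$$\widetilde V_s(y|x')\ge(\alpha\Delta^2)^k\,\widetilde V_s(y|x).$$
Multiplying (7) over the cells now gives the key inequality
$$(\alpha\Delta^2)^k\,W_s(y|x)\le\Pi^2\,U_s(y|x'),\qquad \Pi=\prod_{c:x_c=1}(1+b(y_c)).\tag{8}$$
It holds for all allowed parameters simultaneously, so they may depend on $y$. By (5) and Markov's inequality,
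$$\Pr\{\Pi>e^{n\alpha+N}\mid x,s\}\le e^{-N}.\tag{9}$$

### C. Proof of Theorem 2

If $\zeta>1$, then (4) is negative and a single codeword suffices. Otherwise, take $\alpha=\max\{\delta,\zeta\}$ and $k=2\delta n$.

*1) Choosing a balanced part:* Split the code into at most $P=(5|\mathcal S|)^{1/(4\delta^2)}$ parts by Lemma 2. The parts smaller than $Me^{-N}/P$ contain at most a fraction $e^{-N}$ of the code. Hence some part has size $M_1\ge Me^{-N}/P$ and genie-aided WER at most
$$\frac{\varepsilon}{1-e^{-N}}\le\varepsilon+2e^{-N}.$$
From now on, let $x$ be uniform on this part.

*2) Counting the rivals:* Put $Z_s(y)=\sum_{x'}U_s(y|x')$, where the sum is over the part. Apply (2) with side information $s$, with $Q_s=Z_s/(M_1e^{n\alpha})$, and with $\beta=e^{-N}/|\mathcal S|$. Except with probability $\varepsilon+3e^{-N}$, we obtain
$$Z_s(y)\le|\mathcal S|\,e^{n\alpha+N}\,W_s(y|x).$$
Sum (8) over the rivals and use (9). Except with probability $\varepsilon+4e^{-N}$, the number of rivals is at most
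$$\Gamma=|\mathcal S|\,(\alpha\Delta^2)^{-k}\,e^{3n\alpha+3N}.$$

*3) Thinning:* Choose a uniformly random subset of the part, of size $M'=\lceil M_1e^{-N}/\Gamma\rceil$. Given that $x$ is chosen, each other word is chosen with probability at most $2e^{-N}/\Gamma$. The expected WER of the subset is therefore at most $\varepsilon+6e^{-N}$, and some subset attains this bound.

The total loss satisfies
$$\ln\frac M{M'}\le\frac{\ln(5|\mathcal S|)}{4\delta^2}+\ln|\mathcal S|+5N+2\delta n\ln\frac1{\alpha\Delta^2}+3n\alpha .$$
Since $KN=\delta^3n$ and $\ln(5|\mathcal S|)\le3KN$, the first three terms total at most $8\delta n$. Using $\delta\le\alpha\le\delta+\zeta$ gives (4). ∎

### D. Expurgated Random Codes

For random codes, the subcode has an explicit description. Let $\|\cdot\|$ be the spectral norm, and put
$$\mathcal B(\varrho)=\{p\in[0,1]^{N\times N}:\|p-qJ\|\le\varrho\}.$$
By inclusion–exclusion, $1_s$ and $1_{s^c}$ are signed sums of at most $2^K-1$ and $2^K$ rectangle indicators, respectively. The sum of an array $z$ over a rectangle is at most $N\|z\|$ in absolute value. Thus $\mathcal B(\varrho)$ is $2^{K+1}N\varrho$-balanced.

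If $Z$ has independent centered entries, each confined to an interval of length one, then
$$\Pr\{\|Z\|>4\sqrt N\}\le9^{2N}e^{-8N}\le e^{-3N}.\tag{10}$$
Indeed, $\|Z\|\le2\max u^{\mathsf T}Zw$, where $u,w$ range over a $1/4$-net of the unit sphere of size at most $9^N$. Hoeffding's inequality applies to each pair.

**Theorem 3.** *In the random failure model, draw $\lceil e^{nR}\rceil$ independent Bernoulli$(q)$ codewords and use cell-independent decoding.*

*(a) If $R>C_\lambda$, the expected WER tends to one.*

*(b) Delete the words outside $\mathcal B(4\sqrt N)$. Their expected fraction is at most $e^{-3N}$. If $R<C^*-3\zeta$, the expected WER of the remaining code tends to zero.*

*(c) If $R>C^*$, every code of rate $R$ inside $\mathcal B(4\sqrt N)$ has WER tending to one, even with genie-aided decoding.*

*Proof.* The ensemble and the decoder are invariant under permutations of the cells, so (a) follows from Theorem 1(a).

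For (b), the deleted fraction is bounded by (10). Fix $\alpha>\zeta$ with $R<C^*-3\alpha$, and put $\overline U_t=qU_t(\cdot|1)+(1-q)U_t(\cdot|0)$. The remaining code is $k$-balanced with $k=O(N^{3/2})$. Suppose the stored word $x$ survives. By (8) and Markov's inequality, an independent word survives and is a rival with probability at most
$$\Pi^2e^{o(n)}\prod_c\frac{\overline U_{s_c}(y_c)}{W_{s_c}(y_c|x_c)} .$$

Since $\int\overline U_t\le1+\alpha$, the mean of $\ln(W_t/\overline U_t)$ under Bernoulli$(q)$ input is at least $C_t-\alpha$. By Lemma 1, the law of large numbers and (9), the displayed bound is at most $e^{-n(C^*-3\alpha-o(1))}$ with probability tending to one. A union bound proves (b).

For (c), apply (2) with side information $s$ and $Q_s=\prod_c\overline W_{s_c}(y_c)$. Here $|\mathcal S|=e^{o(n)}$, and Lemma 1 gives $n^{-1}\ln(W_s/Q_s)\to C^*$ in probability. ∎

Thus, for $C_\lambda<R<C^*-3\zeta$, the decoding errors of a random code are caused by words that are almost never stored.

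## V. Redundancy of Linear Codes

In this section, we show that the subcode in Theorem 2 cannot in general be linear. We allow cosets $x_0+\mathcal C$ of a binary linear code $\mathcal C$, and any placement of the coded bits.

A decoder $\varphi$ acting on the LLRs (1) is *symmetric* if
$$\varphi((-1)^wL)=\varphi(L)+w\qquad\text{for all }w\in\mathcal C,$$
where signs are changed cell by cell and declared failures are preserved. Belief propagation (BP) has this property [18], as does the cell-independent decoder.

The *redundancy* of a code is $r=\ln2-R$. Let $r_{\rm lin}$ be the infimum of the redundancies at which cosets of linear codes, with symmetric decoders, attain vanishing WER as $N\to\infty$. Let $r_{\rm all}$ be the same infimum for arbitrary codes with cell-independent decoding. In both cases, any allowed rule for $(A,\kappa)$ may be used.

**Theorem 4.** *Consider the random failure model with fixed resistances satisfying $D\ge2d$. Let $\lambda=1-(3/4)^K$, let $\Delta\le\min\{\lambda,1-\lambda\}$, and put $G=\sqrt{\pi/2}\,\gamma^{-1}e^{-\gamma^2/2}$. As $\sigma\to0$,*
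$$r_{\rm lin}=(1+o(1))\sqrt\lambda\,G,\qquad r_{\rm all}=(1+o(1))\,\lambda G .$$

### A. A Converse Valid at Every Noise Level

Put $\Lambda=(-1)^xL$. By symmetry, decoding succeeds exactly when $\Lambda$ lies in
$$\mathcal D=\{\Lambda:\varphi((-1)^{x_0}\Lambda)=x_0\}.$$
The sets $(-1)^w\mathcal D$, $w\in\mathcal C$, are disjoint. For each array of nonzero magnitudes, at most $2^n/M=e^{nr}$ sign patterns therefore lie in $\mathcal D$.

Fix $x$, $s$ and $(A,\kappa)$. The variables $\Lambda_c$ are then independent and almost surely nonzero. Let
$$\iota_c=-\ln\Pr\{\operatorname{sgn}\Lambda_c\mid|\Lambda_c|\}$$
be the conditional self-information of the observed sign. Write $H_L$ and $H_S$ for its means at an LRS cell and at an SP cell.

The counting bound above gives
$$\Pr\Big\{\Lambda\in\mathcal D,\ \sum_c\iota_c>n(r+\xi)\Big\}\le e^{-n\xi}\qquad(\xi>0).$$
Also, $\iota_c\ge0$ and $E\iota_c^2\le2$. Chernoff's method with $e^{-u}\le1-u+u^2/2$ shows that $\sum_c\iota_c$ falls at least $n\xi$ below its mean with probability at most $e^{-n\xi^2/4}$.

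Suppose there are $n_L$ LRS cells and $n_S$ SP cells, and that
$$n_LH_L+n_SH_S\ge n(r+2\xi)\quad\text{for all allowed }(A,\kappa).\tag{11}$$
A union bound over the values of the parameter rule then yields
$$\Pr\{\text{decoding is correct}\mid x,s\}\le(n+1)^2\big(e^{-n\xi}+e^{-n\xi^2/4}\big).\tag{12}$$

Condition (11) charges redundancy to every LRS cell, including those outside the mask. This is the source of the loss.

### B. Proof of Theorem 4

Take $q=1/2$. Appendix B proves the following estimates as $\sigma\to0$, uniformly in $(A,\kappa)$:
$$H_L\ge(1-o(1))\sqrt A\,G,\qquad H_S\ge(1-o(1))\,G/\sqrt A,\tag{13}$$
$$\ln2-C_1\sim G,\qquad \ln2-C_0\le\eta,\qquad \ln2-C_\lambda\le\sqrt\lambda\,G+\eta .\tag{14}$$
The assumption $D\ge2d$ makes both $\eta$ and $\zeta$ of order $o(G)$.

*1) Upper bounds:* A uniformly random affine encoder has pairwise independent uniform codewords. The metric $V=W_\lambda$ is allowed by the assumption on $\Delta$. Theorem 1(b) and (14) therefore give $r_{\rm lin}\le(\sqrt\lambda+o(1))G$. Theorem 3(b) and (14) give $r_{\rm all}\le(\lambda+o(1))G$.

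*2) Lower bounds:* Fix a small $\varepsilon>0$, and take $\delta$ from Lemma 1. At most $2\cdot4^N2^ne^{-2\delta^2n}$ arrays satisfy $\|x-J/2\|_\square>\delta$.

We may assume $r\le G$, and $G<\delta^2$ for small $\sigma$. These arrays then form a vanishing fraction of any code of redundancy $r$. As $N\to\infty$, with probability at least $1-\varepsilon-o(1)$,
$$n_L\ge(\tfrac12-2\varepsilon)n,\qquad n_S\ge(\tfrac\lambda2-\varepsilon)n,\qquad |s|\ge(\lambda-2\varepsilon)n .$$

For linear codes, (11)–(13) and the inequality of arithmetic and geometric means give
$$r_{\rm lin}\ge(1-o(1))\,2\sqrt{(\tfrac12-2\varepsilon)(\tfrac\lambda2-\varepsilon)}\;G .$$

For arbitrary codes, use (2) with side information $s$ and $Q_s=\prod_c\overline W_{s_c}(y_c)$. For either stored bit, a masked cell contributes mean $C_1$ to $\ln(W_s/Q_s)$. Every other cell contributes at most $\ln2$. The law of large numbers gives
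$$r_{\rm all}\ge(\lambda-2\varepsilon)(\ln2-C_1).$$
This last bound also holds with a genie. Letting $\sigma\to0$ and then $\varepsilon\to0$ completes the proof. ∎

## VI. Spectral Check Node and Numerical Results

### A. Spectral Check Node

Theorems 2 and 3 use exhaustive search. The constraint in Theorem 3 is convex, however, so it can also be imposed before iterative decoding. Given the LLRs (1), define
$$\hat p=\arg\max_{p\in\mathcal B(2^{K+3}\sqrt N)}\ \sum_c\big[h(p_c)-p_cL_c\big],\tag{15}$$
with the convention $0\cdot\infty=0$.

This convex program acts as one additional check node. It does not search for SF positions. It is also not symmetric, so Theorem 4 does not apply to it. We compare its output with the genie-aided bit probabilities
$$p_c^*=qf_L(y_c)/\overline W_{s_c}(y_c).$$

**Theorem 5.** *Fix $K$, $q$ and $\Delta$. For every stored array $x\in\mathcal B(4\sqrt N)$ and every $s\in\mathcal S$,*
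$$E\Big[\frac1n\sum_c(\hat p_c-p_c^*)^2\Big]=O\Big(\zeta+\frac{\ln N}{\sqrt N}\Big).$$

*Proof.* We may assume $\zeta\le1$. Put $\alpha=\max\{\zeta,N^{-1/2}\}$.

We first show that $p^*$ is feasible with high probability. Its entries are independent, with means $q+\beta_{s_c}(x_c-q)$ for constants $|\beta_t|\le1$. Restricting a matrix to a rectangle cannot increase its spectral norm. Hence
$$\|Ep^*-qJ\|\le(2^{K+1}-1)\,4\sqrt N.$$
By (10), $p^*$ is feasible except with probability $e^{-3N}$.

Define $\tilde p_c$ by
$$\ln\frac{\tilde p_c}{1-\tilde p_c}=\theta_{s_c}-L_c,\qquad \theta_t=\ln\frac{qA}{(1-q)\alpha^{1-t}} .$$
Let $\mathrm{KL}$ denote binary relative entropy. Up to a constant, the objective in (15) equals
$$-\sum_c\mathrm{KL}(p_c\|\tilde p_c)-\sum_c\theta_{s_c}p_c .$$
The feasible set is $O(N^{3/2})$-balanced, so the second sum varies over it by $O(N^{3/2}\ln N)$. When $p^*$ is feasible, Pinsker's inequality and the optimality of $\hat p$ give
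$$\begin{aligned}\sum_c(\hat p_c-p_c^*)^2&\le\sum_c\big[\mathrm{KL}(\hat p_c\|\tilde p_c)+\mathrm{KL}(p_c^*\|\tilde p_c)\big]\\&\le2\sum_c\mathrm{KL}(p_c^*\|\tilde p_c)+O(N^{3/2}\ln N).\end{aligned}\tag{16}$$

It remains to bound the last sum. We use (6) and $\ln(1+u)\le\min\{u,\sqrt u\}$. At a masked cell, $1\le p^*/\tilde p\le1+b^2$, so $\mathrm{KL}(p^*\|\tilde p)\le p^*b$. At an unmasked cell, bound the relative entropy by the cross entropy and use
$$-qf_L\ln\tilde p\le\alpha f_S+bf_L,\qquad -(1-q)f_H\ln(1-\tilde p)\le bf_L/\alpha .$$
In both cases, and for all allowed parameters,
$$\overline W_t\,\mathrm{KL}(p^*\|\tilde p)\le\alpha f_S+2bf_L/\alpha .$$
By (5), the right side has integral at most $3\alpha$. Since $W_t(\cdot|x_c)\le\overline W_t/\min\{q,1-q\}$, each term of the last sum in (16) has mean $O(\alpha)$. ∎

For $R_0=\infty$, this result carries over to BP. Let $x$ lie in a coset of a code with a bounded-degree Tanner graph, and fix the number of iterations. Each belief is one of finitely many rational functions of boundedly many inputs, and each input enters boundedly many beliefs. At $p^*$, every message gives positive weight to the stored bit, so these functions are almost surely continuous there. The local inputs have one of finitely many laws. Hence the average difference between the beliefs started from $\hat p$ and from $p^*$ tends to zero in mean.

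For $q=1/2$ and random failures, the genie-aided input marks a fraction $1-\lambda$ of the bits as known. The two-dimensional density evolution of [1] starts from half that fraction.

### B. Numerical Results

The resistances used in [1] are $R_0=1000\ \Omega$, $R_0'=200\ \Omega$ and $R_1=100\ \Omega$, which satisfy $D\ge2d$. With $\Delta=0.1$, the residual loss $3\zeta$ is below $6\times10^{-4}$ nats per cell for $\sigma\le66$. It is below $10^{-6}$ for $\sigma\le50$.

Table I gives the size of the gain at the two extremes of the noise range. As $\gamma\to0$ with $q=1/2$ and $R_0=\infty$, the two rates tend to
$$C_\lambda=h\Big(\frac{1+\lambda}2\Big)-\frac{h(\lambda)}2,\qquad C^*=(1-\lambda)\ln2 .$$

**TABLE I.** Limits for $q=1/2$ and $R_0=\infty$. Rates are in bits per cell.

| $K$ | $\lambda$ | $r_{\rm lin}/r_{\rm all}$ as $\gamma\to\infty$ | $C_\lambda$ as $\gamma\to0$ | $C^*$ as $\gamma\to0$ |
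|---|---|---|---|---|
| 1 | 0.250 | 2.00 | 0.549 | 0.750 |
| 2 | 0.438 | 1.51 | 0.363 | 0.563 |
| 5 | 0.763 | 1.15 | 0.130 | 0.237 |

The gain can be unbounded even after $q$ is optimized. Let $R_0=\infty$. Bounding the mutual information with the output density $W_\lambda(\cdot|0)$, and using $\lambda\ge Kq^2/(1+Kq^2)$, gives
$$C_\lambda\le q\Big(\ln\frac1\lambda+2\gamma^2\Big)\le K^{-1/2}+2\gamma^2\qquad\text{for every }q.$$
For $K\ge2$, the choice $q=K^{-1/2}$ gives
$$C^*\ge(1-\lambda)h(q)\ge\frac{\ln K}{8\sqrt K}.$$
When $\gamma^2\le K^{-1/2}$, expurgation therefore improves the best rate by a factor of at least $(\ln K)/24$.

## VII. Conclusion

We examined whether the capacity of the decomposed ReRAM channel limits the decoder designed for it. With a fixed number of random failures, it is the exact limit for randomly interleaved codes. At low noise and with a well-separated HRS, it also gives the leading term of the redundancy of linear codes under symmetric decoding. General codes are not subject to it: for any $o(N)$ failures, the same decoding rule reaches the genie-aided capacity to within $3\zeta$.

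These results concern large arrays, and the bound (4) is not informative at $N=128$. The performance of the check node at such sizes and the exact value of $r_{\rm lin}$ at a fixed noise level remain open.

## Appendix

### A. Proof of Lemma 1

For a set $I$ of rows, call column $j$ exceptional if
$$\Big|\sum_{u\in I}(x_{u,j}-q)\Big|>\sqrt\delta\,N.$$
At most $2\sqrt\delta N$ columns are exceptional. Otherwise, those of one sign would form with $I$ a rectangle violating $\|x-qJ\|_\square\le\delta$. A random SF therefore falls in an exceptional column with probability at most $2\sqrt\delta/(q-\delta)$.

Draw the SFs $(i_1,j_1),\dots,(i_K,j_K)$ in order. The entries in the earlier SF columns divide the rows into at most $2^K$ classes. Apply the preceding bound to every class at every step.

With probability $1-O(\sqrt\delta)$, the patterns $(x_{u,j_1},\dots,x_{u,j_K})$ then have their Bernoulli$(q)$ frequencies up to $K\sqrt\delta$. The same holds for the patterns $(x_{i_1,w},\dots,x_{i_K,w})$.

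Cell $(u,w)$ is outside the mask exactly when its two patterns have no common 1. Hence $|s|/n=\lambda+O(\sqrt\delta)$. Finally, inclusion–exclusion bounds the sums of $x-qJ$ on $s$ and on $s^c$ by $2^K\delta n$ in absolute value. Taking $\delta$ small proves the lemma. ∎

### B. Proof of (13) and (14)

Write $E_L$ and $E_S$ for expectation under $f_L$ and $f_S$, and let $\ell=\ln(f_S/f_L)$. Under these two laws, $\ell$ has the respective densities
$$\frac G{2\pi}\,e^{\mp u/2}\,e^{-u^2/(8\gamma^2)} .\tag{17}$$
We also use
$$\int_{\mathbb R}e^{-u/2}\ln(1+e^u)\,du=2\int_0^\infty\frac{dt}{\sqrt t\,(1+t)}=2\pi .\tag{18}$$

For real readback values, (1) can be written as
$$L=\ln A+\ell+\ln\Big(1+\kappa\exp\Big[\frac Dd\,\ell-\frac{D(D+d)}{2\sigma^2}\Big]\Big),$$
where the last term is absent if $R_0=\infty$. This is an increasing function of $\ell$. As $\sigma\to0$, it converges with its derivative to $\ln A+\ell$, uniformly on bounded sets and in $(A,\kappa)$.

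On any fixed interval $|v|\le T$, the density of $L$ under $f_L$ is therefore
$$(1+o(1))\frac G{2\pi}\sqrt A\,e^{-v/2}.$$
The self-information of its sign at $v$ is $\ln(1+e^v)+o(1)$. Integrating over this interval, letting $T\to\infty$ and using (18) proves the bound on $H_L$. Under $f_S$, the density is $(1+o(1))\frac G{2\pi}A^{-1/2}e^{v/2}$, which gives the bound on $H_S$ in the same way.

For (14), we have $\ln2-C_1=E_L\ln(1+e^\ell)$. This is asymptotic to $G$ by (17), (18) and dominated convergence. Next,
$$\ln2-C_0=E_L\ln(1+f_H/f_L)\le\int\sqrt{f_Hf_L}\le\eta .$$

Finally, write $f=\lambda f_S+(1-\lambda)f_H$. Then
$$\ln2-C_\lambda=\frac12\int f_L\ln\Big(1+\frac f{f_L}\Big)+\frac12\int f\ln\Big(1+\frac{f_L}f\Big).$$
In the first integral, use $\ln(1+u+v)\le\ln(1+u)+\sqrt v$. In the second, split $f$ into its two components and keep only the matching component in each denominator. This gives
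$$\ln2-C_\lambda\le\frac12E_L\ln(1+\lambda e^\ell)+\frac\lambda2E_S\ln(1+e^{-\ell}/\lambda)+\eta .$$
By (17) and (18), the two expectations are at most $\sqrt\lambda\,G$ and $G/\sqrt\lambda$, respectively. ∎
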